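# Hyperspectral Fusion with Stochastic Denoisers: Size-Independent Rates and Sharp Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperspectral fusion recovers a scene from two images, one with fine spectral detail and one with fine spatial detail. The HyDeFuse algorithm of Kumar, Unni and Chaudhury does this by alternating a gradient step with a cascade of symmetrized kernel denoisers. They proved that the update is a contraction for step sizes below $2/\beta$, where $\beta$ is the smoothness constant of the loss, but did not bound the contraction factor. We strengthen this theorem in two ways. First, we give an explicit contraction factor that does not depend on the number of pixels. Second, we remove symmetry, positive semidefiniteness and nonexpansiveness. Our theorem covers row-stochastic denoisers on an explicit range of step sizes, which equals $(0,2/\beta)$ for HyDeFuse. Exactly solvable examples show that the rate for symmetric denoisers, and the step-size range for moderately nonsymmetric ones, have the optimal order. Finally, we characterize the blurs for which all row-normalized kernel denoisers give convergence at all step sizes in $(0,2)$. This answers a question of Sinha et al. and disproves a conjecture of Banerjee and Chaudhury.

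## 1. Introduction

A hyperspectral (HS) sensor resolves many wavelengths on a coarse grid, while a multispectral (MS) sensor resolves a few wavelengths on a fine grid. Combining the two observations is an ill-posed linear inverse problem [1]. In the Plug-and-Play (PnP) approach [2], it is regularized by inserting a denoiser into an iterative solver. The resulting iteration need not minimize any objective, so its convergence requires a separate argument.

### 1.1 Literature review

Athalye, Chaudhury and Kumar [3] proved that PnP proximal gradient descent (PnP-PGD) is contractive for symmetric kernel denoisers. Kumar, Unni and Chaudhury [4, Theorem 1] extended this to HS-MS fusion with CasKD, a cascade of two such denoisers. Contractivity has since been established for trained symmetric denoisers in other splitting schemes [5, 6]. The closest quantitative result is that of Sinha et al. [7], who bound the contraction factor using the spectral gap of the denoiser.

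Less is known about row-normalized denoisers such as nonlocal means. They are known to converge on the usual step-size range for inpainting [3], or when the algorithm is modified by rescaling the gradient [7, 8]. For the unmodified algorithm, Gavaskar and Chaudhury [9] obtained a step-size bound for inpainting and asked for one in other problems. Banerjee and Chaudhury [10] proved stability on the usual range for doubly stochastic denoisers, under an irreducibility condition. For primitive stochastic denoisers, they proved stability below an unspecified threshold. They conjectured that the usual range remains valid under conditions that include deblurring. Sinha et al. [7, Section II-A] report having neither a proof nor a counterexample for kernel denoisers.

### 1.2 Motivation

The contraction factor in [4] comes from a compactness argument, so it could approach $1$ as the image grows. The spectral gap does not rule this out. For a symmetric stochastic denoiser with window radius $r$ on a periodic square image with $N_m$ pixels, testing with the lowest-frequency cosine shows that the gap is at most $40r^2/N_m$. Yet the PSNR in [4] stabilizes in 10–15 iterations on images ranging from $72\times72$ to $540\times480$.

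The reason the gap is pessimistic is that every pixel lies near an HS measurement. The denoiser therefore only has to spread information over a short distance. We turn this observation into a proof, and the same local argument controls the effect of nonsymmetry.

### 1.3 Contribution

Our results involve two parameters of the denoiser: a local mixing constant $a>0$ and a local imbalance $H\ge1$. For CasKD, $H=1$.

1. **Size-independent rate.** For every $0<\gamma<2/\beta$, the contraction factor $\mu$ of HyDeFuse satisfies
$$1-\mu^2\ \ge\ \frac{\rho\,(2-\gamma\beta)}{2\,(1/\gamma+2/a)},$$
where $\rho$ is the HS sampling density and $a$ is bounded below independently of the image size.

2. **Nonsymmetric denoisers.** Under a compatibility condition between bands, contractivity extends to row-stochastic denoisers, with $\beta$ replaced by $\big(\sqrt{H\beta}+(H-1)/(2\sqrt a)\big)^2$ (Theorem 1). We also bound the error at every pixel with size-independent constants (Theorem 2).

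3. **Sharpness.** The step-size range has the optimal order for $1\le H\le3$, and the rate has the optimal order for $H=1$ and $\gamma\le1/\beta$ (Proposition 4). For deblurring, all kernel denoisers give convergence for all $\gamma\in(0,2)$ if and only if the squared blur weights sum to at least $1/2$ (Theorem 3).

### 1.4 Organization

Sections 2 and 3 describe the model and the algorithm. Section 4 contains the convergence theorems, and Section 5 the matching examples. The propositions and lemmas are proved in the Appendix.

## 2. Background

### 2.1 Forward Model

As in [1, 4], the unknown is a matrix $X\in\mathbb H=\mathbb R^{N_m\times L_s}$. Its rows are indexed by the pixels of a rectangular or periodic grid, and its columns $x_b$ are called bands. The loss is
$$\ell(X)=\tfrac12\|AXE-Y_h\|_{\mathbb H}^2+\tfrac\lambda2\|XER-Y_m\|_{\mathbb H}^2 .$$
Here $A$ blurs and subsamples, $E$ has orthonormal rows spanning the spectral subspace, $R$ is the spectral response, and $\lambda\ge0$. The Hessian of $\ell$ is
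$$\mathcal K(X)=P_1X+XP_2,\qquad P_1=A^\top A,\quad P_2=\lambda(ER)(ER)^\top .$$
We set $\beta=\|A\|^2+\|P_2\|$, which is the constant used in [4].

We assume that $A$ is nonnegative with unit row sums, and that row $t$ is supported in an $m\times m$ block of pixels $\Lambda_t$, where $m\ge2$. Each pixel lies in at least $M_0\ge1$ and at most $M_1$ blocks. The blocks may be larger than the support of the blur. Put
$$\kappa=\max_{t,j}A_{tj},\qquad \rho=M_0/m^2 .$$

In the *standard model*, the grid is periodic of size $n\times n$ with $n\ge2m$, and $A$ is a convolution followed by decimation by a factor $d$ dividing $n$. We take $m$ to be a multiple of $d$. Then $M_0=M_1=(m/d)^2$ and $\rho=1/d^2$. Deblurring is the case $d=1$.

### 2.2 Definitions and Notations

We write $\|\cdot\|_{\mathbb H}$ for the Frobenius norm, $\|\cdot\|$ for the Euclidean norm and the operator norm it induces, and $\|\cdot\|_{\max}$ for the largest absolute entry. The all-ones vector is $e$, and $\mathbf 1_i$ is the $i$-th coordinate vector.

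A matrix $Q$ is stochastic if it is nonnegative and $Qe=e$. It is doubly stochastic if $Q^\top$ is also stochastic. An irreducible stochastic matrix has a positive *stationary vector* $w$ with $Q^\top w=w$, unique up to scale. Two pixels are adjacent if they are horizontal or vertical neighbors.

## 3. Fusion Algorithm

### 3.1 Plug-and-Play Framework

Given a linear denoiser $\mathcal D$ and a step size $\gamma>0$, PnP-PGD iterates
$$X_{k+1}=\mathcal T(X_k),\qquad \mathcal T(X)=\mathcal D\big(X-\gamma\nabla\ell(X)\big).\tag{1}$$
The map $\mathcal T$ is affine, with linear part
$$\mathcal P=\mathcal D\circ\mathcal G,\qquad \mathcal G(X)=X-\gamma\mathcal K(X).$$
We say that (1) *diverges* if $\mathcal P$ has spectral radius greater than $1$. The iterates are then unbounded for every $X_0$ outside a proper affine subspace.

### 3.2 Stochastic Denoiser

We consider denoisers of the form $\mathcal D(X)_b=Q^{(b)}x_b$, where each $Q^{(b)}$ is a fixed stochastic matrix. We assume that, for some $q>0$,
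$$Q^{(b)}_{ij}\ge q\qquad\text{whenever $i$ and $j$ are equal or adjacent.}\tag{2}$$
In particular, each $Q^{(b)}$ is irreducible.

The main examples come from kernels $K_{ij}=h(i-j)k_{ij}$, where $k_{ij}>0$ is a symmetric affinity computed from a guide image. The hat function $h$ satisfies $h(0)=1$ and is at least $h_1\in(0,1]$ at the four neighbors of the origin. We write $|h|$ for the sum of its values. With $D=\operatorname{diag}(Ke)$, the row-normalized denoiser is $W=D^{-1}K$. The symmetrized denoiser of [2] is
$$W=\nu^{-1}D^{-1/2}KD^{-1/2}+\operatorname{diag}(e-\hat e/\nu),$$
where $\hat e=D^{-1/2}KD^{-1/2}e$ and $\nu=\max_i\hat e_i$. CasKD has $Q^{(b)}=W^{(b)}W$ with both factors symmetrized, and HyDeFuse is (1) with this denoiser.

To measure local mixing, let $\bar x_t$ be the mean of $x$ on $\Lambda_t$, and define
$$V_t(x)=\sum_{j\in\Lambda_t}(x_j-\bar x_t)^2,\qquad \operatorname{Var}^{(b)}_i(x)=\sum_jQ^{(b)}_{ij}\big(x_j-(Q^{(b)}x)_i\big)^2 .$$
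Let $\alpha$ be the largest number such that
$$\alpha V_t(x)\le\sum_{i\in\Lambda_t}\operatorname{Var}^{(b)}_i(x)\qquad\text{for all }t,b,x.\tag{3}$$
Each of these inequalities involves only $m^2$ rows of the denoiser. The *mixing constant* is
$$a=\frac{\alpha}{\kappa M_1}.$$

**Proposition 1.**

(i) *We have $\alpha\ge q/m^2$. If $Q^{(b)}_{ij}\ge q'$ for all $b$ and all $i,j$ in a common block, then also $\alpha\ge m^2q'$.*

(ii) *Suppose $0<k_0\le k_{ij}\le k_1$, and put $\chi=k_0/(k_1|h|)$. Then both normalizations satisfy (2) with $q=h_1\chi^{3/2}$. A product of two stochastic matrices satisfying (2) with constants $q_1,q_2$ satisfies it with $q_1q_2$.*

For the two kernels in [4], $k_{ij}$ is either a Gaussian of the distance between two patches, or a sum of products of Gaussians of distances to cluster centroids. The centroids lie in the convex hull of the patches. In both cases we can therefore take $k_0/k_1\ge\exp(-\Delta^2/\sigma^2)$, where $\sigma$ is the bandwidth and $\Delta$ is the diameter of the set of patches. So for guides with a fixed intensity range, $q$ and $a$ are bounded below independently of $N_m$.

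## 4. Convergence Analysis

A stochastic denoiser can expand the Frobenius norm, so we work in a weighted norm adapted to it. The gradient step is no longer self-adjoint in that norm. We show that the resulting error can be absorbed by the energy that the denoiser removes.

### 4.1 Fixed-Point Analysis

Given positive vectors $w^{(b)}$, define
$$\langle X,Y\rangle_w=\sum_{b,i}w^{(b)}_iX_{ib}Y_{ib},\qquad \|X\|_w^2=\langle X,X\rangle_w .$$
For $\eta\in[0,1)$, we call the weights *$\eta$-admissible with imbalance $H$* if:

- **(W1)** $(1-\eta)\,Q^{(b)\top}w^{(b)}\le w^{(b)}$ entrywise, for all $b$;
- **(W2)** $w^{(b)}=w^{(c)}$ whenever $(P_2)_{bc}\ne0$;
- **(W3)** $w^{(b)}_i\le Hw^{(b)}_j$ for all $b$ and all $i,j$ in a common block.

The main case is $\eta=0$, with stationary vectors as weights. Positive $\eta$ is needed only in Section 4.4. Stationary vectors, scaled to a common sum, satisfy (W2) in each of the following situations:

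1. Every $Q^{(b)}$ is doubly stochastic, as in CasKD. Then we can take $w^{(b)}=e$ and $H=1$.
2. All bands use the same stochastic matrix.
3. $P_2$ is diagonal, and the $Q^{(b)}$ are arbitrary.

The third situation can always be arranged when choosing the spectral basis. Replacing $E$ by $OE$ with $O$ orthogonal leaves the subspace unchanged and replaces $P_2$ by $OP_2O^\top$. The denoiser then acts on the rotated bands.

By (2), a stationary vector satisfies $w_j\ge qw_i$ for adjacent pixels, so we can always take $H\le q^{-2m}$. For row-normalized nonlocal means, $w=Ke$ has entries in $[1,|h|]$, so we can take $H\le|h|$.

### 4.2 Constituent Operators

Fix $\eta$-admissible weights with imbalance $H$, and put
$$a_\eta=(1-\eta)a,\qquad \delta=\frac{H-1}{2\sqrt{a_\eta}} .$$
We use two quadratic forms:
$$F(X)=\sum_{b,t}(Aw^{(b)})_t\,(Ax_b)_t^2+\langle X,XP_2\rangle_w,$$
$$J(X)=(1-\eta)\sum_{b,i}w^{(b)}_i\operatorname{Var}^{(b)}_i(x_b).$$
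The first measures the energy seen by the sensors, and the second the energy removed by the denoiser. Since $J$ is a nonnegative quadratic form, $\sqrt J$ is a seminorm.

**Lemma 1.** *For all $X\in\mathbb H$, we have $(1-\eta)\|\mathcal D(X)\|_w^2+J(X)\le\|X\|_w^2$.*

The next result takes the place of the self-adjointness of $\mathcal K$.

**Proposition 2.** *For all $X\in\mathbb H$, we have $F(X)\ge0$ and*
$$\|\mathcal K(X)\|_w^2\le H\beta\,F(X),\qquad \langle X,\mathcal K(X)\rangle_w\ge F(X)-\delta\sqrt{F(X)J(X)} .$$

The proof in [4] uses the fact that the denoiser and the gradient step have no common nonzero fixed point. We need a quantitative version that is uniform in the image size.

**Proposition 3.** *For all $X\in\mathbb H$,*
$$\|X\|_w^2\le\frac{2H}{\rho}\Big(F(X)+\frac{J(X)}{a_\eta}\Big).$$

### 4.3 Linear Convergence

**Theorem 1.** *Suppose the stationary vectors of the $Q^{(b)}$ satisfy (W2) and (W3). Define*
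$$\beta_*=\Big(\sqrt{H\beta}+\frac{H-1}{2\sqrt a}\Big)^2,\qquad g=\frac{\rho\,(2-\gamma\beta_*)}{2H\,(1/\gamma+2/a)} .$$
*For every $0<\gamma<2/\beta_*$, the operator $\mathcal T$ is a contraction in $\|\cdot\|_w$. It has a unique fixed point $X^*$, and for every $X_0$,*
$$\|X_k-X^*\|_w\le(1-g)^{k/2}\,\|X_0-X^*\|_w .$$
*More generally, for $\eta$-admissible weights, replace $a$ by $a_\eta$ in $\beta_*$ and $g$. Then for $0<\gamma<2/\beta_*$,*
$$(1-\eta)\|\mathcal P(X)\|_w^2\le(1-g)\|X\|_w^2\qquad(X\in\mathbb H).\tag{4}$$

*Proof.* It suffices to prove (4), since the other claims follow from the case $\eta=0$ and the contraction mapping theorem. Fix $X$ and put
$$Y=\mathcal G(X),\qquad f=\sqrt{F(X)},\qquad v=\sqrt{J(Y)},\qquad \omega=\sqrt{H\beta}.$$
Thus $\sqrt{\beta_*}=\omega+\delta$. Define
$$\Gamma=\|X\|_w^2-\|Y\|_w^2+J(Y).$$
Lemma 1 applied to $Y$ gives $(1-\eta)\|\mathcal P(X)\|_w^2\le\|X\|_w^2-\Gamma$. We must show that $\Gamma\ge g\|X\|_w^2$.

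Lemma 1 and Proposition 2 give $J(\mathcal K(X))\le\|\mathcal K(X)\|_w^2\le\omega^2f^2$. Since $X=Y+\gamma\mathcal K(X)$, it follows that
$$\sqrt{J(X)}\le v+\gamma\omega f.\tag{5}$$
Expanding $\|Y\|_w^2$ and using Proposition 2 with (5), we obtain
$$\begin{aligned}
\Gamma&=2\gamma\langle X,\mathcal K(X)\rangle_w-\gamma^2\|\mathcal K(X)\|_w^2+v^2\\
&\ge2\gamma f^2-2\gamma\delta f\,(v+\gamma\omega f)-\gamma^2\omega^2f^2+v^2\\
&=z^2+\gamma(2-\gamma\beta_*)f^2,
\end{aligned}\tag{6}$$
where $z=v-\gamma\delta f$. In particular,
$$F(X)\le\frac{\Gamma}{\gamma(2-\gamma\beta_*)} .$$
The right side of (5) equals $z+\gamma\sqrt{\beta_*}\,f$. By Cauchy–Schwarz and (6),
$$J(X)\le\Big(1+\frac{\gamma\beta_*}{2-\gamma\beta_*}\Big)\big(z^2+\gamma(2-\gamma\beta_*)f^2\big)\le\frac{2\Gamma}{2-\gamma\beta_*}.$$
Substituting both bounds into Proposition 3 gives
$$\|X\|_w^2\le\frac{2H}{\rho\,(2-\gamma\beta_*)}\Big(\frac1\gamma+\frac2{a_\eta}\Big)\Gamma=\frac\Gamma g .\qquad\blacksquare$$

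For CasKD we have $H=1$, $\beta_*=\beta$ and $\|\cdot\|_w=\|\cdot\|_{\mathbb H}$. We thus recover [4, Theorem 1] in the same norm and on the same range of step sizes, now with a rate. Proposition 1(i) makes the rate explicit.

**Corollary 1.** *In the standard model, for every $0<\gamma<2/\beta$ and every image size, the contraction factor of HyDeFuse satisfies*
$$\mu^2\le1-\frac{2-\gamma\beta}{2d^2/\gamma+4\kappa m^4/q}.$$
*The same bound holds for every doubly stochastic denoiser satisfying (2).*

### 4.4 Pixelwise Convergence

For a general stochastic denoiser, the ratio between stationary weights at distant pixels can be exponentially large. A small weighted error could then hide a large error at one pixel. We avoid this by choosing separate weights for each pixel.

**Theorem 2.**

(i) *Suppose every $Q^{(b)}$ is doubly stochastic, with $Q^{(b)}_{ij}=0$ for $|i-j|_\infty>r$. For $0<\gamma<2/\beta$, with $g$ as in Theorem 1 for $H=1$,*
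$$\|X_k-X^*\|_{\max}\le\sqrt{L_s}\,\big(2k(r+m)+1\big)(1-g)^{k/2}\,\|X_0-X^*\|_{\max}.$$

(ii) *Suppose instead that $Q^{(b)}=Q^{(c)}$ whenever $(P_2)_{bc}\neq0$. Put*
$$H_0=(2/q)^{2m},\qquad a_0=\frac{q}{\kappa M_1m^2},\qquad \gamma_0=\Big(\sqrt{H_0\beta}+\frac{H_0}{\sqrt{2a_0}}\Big)^{-2}.$$
*For $0<\gamma\le\gamma_0$, the operator $\mathcal T$ has a unique fixed point $X^*$. With $\eta=\rho\gamma/(8H_0)$,*
$$\|X_k-X^*\|_{\max}\le\sqrt{L_s/\eta}\;(1-\eta)^{k/2}\,\|X_0-X^*\|_{\max}.$$

*Proof.* (i) Row $i$ of $\mathcal P^k(X)$ depends only on the rows of $X$ within distance $k(r+m)$ of $i$. Setting the other rows to zero leaves a matrix of Frobenius norm at most $\sqrt{L_s}\,(2k(r+m)+1)\|X\|_{\max}$. Apply Theorem 1 to this matrix, with $X=X_0-X^*$.

(ii) Let $N_h$ be the number of rows of $A$. Counting pixels in blocks gives $N_hm^2\ge M_0N_m$, and $Ae=e$ gives $\|A\|^2\ge N_h/N_m$. Hence $\rho\le\beta$, and so $\eta\le1/8$.

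Fix a pixel $i$ and define
$$w^{(b)}=\sum_{l\ge0}\big((1-\eta)Q^{(b)\top}\big)^l\,\mathbf 1_i .$$
Then $w^{(b)}=\mathbf 1_i+(1-\eta)Q^{(b)\top}w^{(b)}$. This gives (W1), $w^{(b)}_i\ge1$ and $e^\top w^{(b)}=1/\eta$. By (2), it also gives $w^{(b)}_j\ge(q/2)w^{(b)}_{j'}$ for adjacent $j,j'$. The weights are therefore positive and satisfy (W3) with $H=H_0$. Condition (W2) holds by hypothesis.

By Proposition 1, $a_\eta\ge a_0/2$. Hence $\gamma\beta_*\le1$. Also $\gamma\le2a_0/H_0^2\le a_0/4$, so $2/a_\eta\le1/\gamma$. It follows that $g\ge\rho\gamma/(4H_0)=2\eta$, and (4) gives
$$\|\mathcal P(X)\|_w^2\le\frac{1-2\eta}{1-\eta}\|X\|_w^2\le(1-\eta)\|X\|_w^2 .$$
Thus $\mathcal T$ has a unique fixed point, and for every band $b$,
$$|\mathcal P^k(X)_{ib}|^2\le\|\mathcal P^k(X)\|_w^2\le(1-\eta)^k\,\frac{L_s}{\eta}\,\|X\|_{\max}^2 .$$
Since $i$ was arbitrary, the claim follows. $\blacksquare$

### 4.5 Discussion

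The proofs in [3, 4] diagonalize the denoiser and the gradient step in a common inner product. The bounds in [7] use the global spectral gap, which (3) replaces here. For the imaging operators of Section 2.1, Theorems 1 and 2 also supply the explicit step-size bound sought in [9, 10].

Several ingredients are borrowed. Degree-weighted inner products for kernel denoisers appear in [3, 7, 8]. The variance identity behind Lemma 1 is standard for nonreversible Markov chains [11], and the weights in Theorem 2 are Green functions from Markov potential theory [12]. Summing local Poincaré inequalities is a familiar device in domain decomposition [13]. The step that handles nonsymmetry is Proposition 2 together with the completed square (6).

Nonnegativity of the blur is not needed for doubly stochastic denoisers. With $w^{(b)}=e$, we have $F(X)=\langle X,\mathcal K(X)\rangle_w$, so Proposition 2 is immediate. The proof of Proposition 3 then goes through with $\kappa=\max_t\sum_jA_{tj}^2$.

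The results have two limitations. The lower bound on $q$ is very small for narrow kernels, and $\gamma_0$ is conservative. We also make no claim for band-dependent denoisers that violate (W2).

## 5. Sharpness Results

### 5.1 Setup

In this section we use the standard model with one band and $\lambda=0$, so that $\mathcal P=W(I-\gamma P_1)$. The examples carry over to fusion with any $\lambda$ whenever $P_2$ is singular, for instance when $L_s$ exceeds the number of MS bands. To see this, use $W$ in every band and take $X=xy^\top$ with $P_2y=0$.

Let $h_p(i)=(1-|i_1|/p)_+(1-|i_2|/p)_+$. Take a multiple $p\ge2$ of $d$, a multiple $n$ of $2p$, and a shift $\tau\in d\,\mathbb Z^2$. Let $s$ and $u$ be images that are $p$-periodic in both coordinates, with
$$s_i\in\{-1,1\},\qquad u_i>0,\qquad s_{i+\tau}=-s_i,\qquad u_{i+\tau}=u_i .$$
For $p$-periodic $x$, write $\langle x\rangle=U^{-1}\sum_ju_jx_j$, where $U=\sum_ju_j$ and both sums run over one period. Products of images are entrywise. For $0<\zeta<1$, define
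$$K_{ij}=h_p(i-j)\,u_iu_j\,(1+\zeta s_is_j).\tag{7}$$

**Lemma 2.** *The kernel (7) is positive semidefinite, and its row normalization is $W_{ij}=h_p(i-j)\,u_j(1+\zeta s_is_j)/U$. For $p$-periodic $x$,*
$$Wx=\langle x\rangle e+\zeta\langle sx\rangle s .$$
*With $\vartheta=-\langle s\,(P_1s)\rangle$, we have*
$$\mathcal Ps=\zeta(1+\gamma\vartheta)\,s,\qquad \mathcal Pe=\big(1-\gamma\langle P_1e\rangle\big)e.$$

### 5.2 Convergence Results

Since $\beta_*\le2H\beta+(H-1)^2/(2a)$, Theorem 1 guarantees convergence for $1\le H\le3$ whenever
$$\gamma<\min\Big\{\frac1{6\beta},\ \frac{2a}{(H-1)^2}\Big\}.$$
For $H=1$, $d=2$ and $\gamma\le1/\beta$, it gives $1-\|\mathcal P\|^2\ge\min\{\gamma,a\}/24$. Both statements are optimal up to absolute constants.

**Proposition 4.** *Let $H\in[1,3]$ and $\zeta\in[1/2,1)$. On arbitrarily large images, there are a blur with $d=m=2$ and a row-normalized kernel denoiser with the following properties.*

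(i) *The stationary vector has imbalance exactly $H$, and $(1-\zeta)/5\le a\le8(1-\zeta)$.*

(ii) *The iteration diverges whenever $\gamma>\min\{3/\beta,\ 2560\,a/(H-1)^2\}$.*

(iii) *If $H=1$, the denoiser is symmetric and $1-\|\mathcal P\|^2\le10\min\{\gamma,a\}$.*

### 5.3 Divergence Results

We now determine when the step size can be chosen in $(0,2)$ without regard to the denoiser. Following [7, Assumption 1], consider denoisers $W=D^{-1}K$ where $K$ is nonnegative, irreducible and positive semidefinite, with unit diagonal. Call $P_1$ *diagonally dominant* if $2(P_1)_{jj}\ge(P_1e)_j$ for every $j$. This property depends only on the blur and on $d$. For deblurring, it says that the squared blur weights sum to at least $1/2$.

**Theorem 3.** *Fix a blur and a decimation factor.*

(i) *If $P_1$ is diagonally dominant, then (1) converges linearly for every $\gamma\in(0,2)$ and every irreducible stochastic $W$ with positive diagonal.*

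(ii) *Otherwise, let $0<\gamma_1<\gamma_2$. On arbitrarily large images, there is a denoiser in the above class for which (1) diverges for every $\gamma\in[\gamma_1,\gamma_2]$. Its kernel has the nonlocal means form $h(i-j)\exp(-\|\xi_i-\xi_j\|^2/2)$, where $\xi$ is a multiband guide image.*

*Proof.* (i) Put $G=I-\gamma P_1$ and $c=P_1e=A^\top e$. The convolution matrix has unit column sums, so $0\le c_j\le1$. The absolute sum of row $j$ of $G$ is
$$\max\big\{1-\gamma\big(2(P_1)_{jj}-c_j\big),\ \gamma c_j-1\big\}\le1.$$
The off-diagonal entries contribute at most $\gamma c_j/2<1$ to this sum.

Suppose $WGx=zx$ for a complex vector $x$ with $\|x\|_{\max}=1$, where $|z|\ge1$. Put $y=Gx$. Then $\|y\|_{\max}\le1$, so $|z|=1$. If $|x_i|=1$, equality in the triangle inequality gives $y_j=zx_i$ whenever $W_{ij}>0$. By the two row-sum bounds, $|y_j|=1$ forces $G_{jj}\neq0$ and $|x_j|=1$. Irreducibility now gives $|x_i|=1$ for all $i$.

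Since $W_{ii}>0$, we have $y_j=zx_i=y_i$ whenever $W_{ij}>0$. Hence $y$ and $x$ are constant, and $z=1-\gamma c_j$ for all $j$. Some $c_j$ is positive, so $|z|<1$, a contradiction. Thus $WG$ has spectral radius less than $1$.

(ii) Choose a pixel $j_0$ at which diagonal dominance fails. Take $p=4m$ and $\tau=(2m,0)$. Row $j_0$ of $P_1$ is supported in the square of side $2m-1$ centered at $j_0$. This square fits in a fundamental domain of the lattice $\mathbb L$ generated by $\tau$ and $(0,p)$. We can therefore choose $s$ as in Section 5.1, with $s_{j_0}=1$ and $s=-1$ on the rest of the square.

Let $u=1$ on $j_0+\mathbb L$ and $u=\varepsilon$ elsewhere. As $\varepsilon\to0$,
$$\vartheta\to(P_1e)_{j_0}-2(P_1)_{j_0j_0}>0 .$$
Fix $\varepsilon\in(0,1)$ with $\vartheta>0$, and then $\zeta<1$ with $\zeta(1+\gamma_1\vartheta)>1$. By Lemma 2, the denoiser $W$ obtained from (7) gives divergence for all $\gamma\ge\gamma_1$.

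It remains to obtain a Gaussian kernel. Let $l\ge1$ be an integer and $n$ a multiple of $2lp$. Define a guide with $1+(lp)^2$ bands by
$$\xi_i=\Big(c_0s_i,\ \sqrt{2\log(1/u_i)}\;\mathbf 1_{i\bmod lp}\Big),\qquad \exp(-2c_0^2)=\frac{1-\zeta}{1+\zeta}.$$
The kernel $K^{[l]}_{ij}=h_{lp}(i-j)\exp(-\|\xi_i-\xi_j\|^2/2)$ is nonnegative and irreducible, with unit diagonal. It is positive semidefinite by the Schur product theorem. Distinct pixels with $h_{lp}(i-j)>0$ are distinct modulo $lp$, so
$$K^{[l]}_{ij}=h_{lp}(i-j)\,\frac{u_iu_j(1+\zeta s_is_j)}{1+\zeta}+(1-u_i^2)\,I_{ij}.$$
The values of $h_{lp}$ on each residue class modulo $p$ sum to $l^2$ (see Section 7.5). Hence, for $p$-periodic $x$,
$$(K^{[l]}x)_i=\frac{l^2u_iU}{1+\zeta}\,(Wx)_i+(1-u_i^2)\,x_i .$$
The row normalization $W^{[l]}$ therefore preserves the $p^2$-dimensional space of $p$-periodic images. Its restriction to this space does not depend on $n$, and converges to that of $W$ as $l\to\infty$. The space is also preserved by $P_1$. The spectral radius is uniformly continuous on bounded sets of matrices of fixed size. So for large $l$, the matrix $W^{[l]}(I-\gamma P_1)$ has spectral radius greater than $1$ for all $\gamma\in[\gamma_1,\gamma_2]$. $\blacksquare$

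The example in [7, Section II-C] shows that contractivity can fail in one particular norm. Theorem 3(ii) shows that the iteration itself can diverge.

It also disproves [10, Conjecture 1.1]. Let $W$ be primitive and stochastic with stationary vector $w$, and let $B$ be positive semidefinite with $Be\le\|B\|e$ and $w^\top Be>0$. The conjecture asserts that
$$P(\gamma)=W(I-\gamma B)\quad\text{and}\quad R(\gamma)=I-W+(I+\gamma B)^{-1}(2W-I)$$
have spectral radius less than $1$ for $0<\gamma<2/\|B\|$. The following instance refutes both assertions and can be checked by hand.

**Example.** Let $A$ average three consecutive samples on a cycle of length $8$, and let $B=A^\top A$. Then $Be=e$ and $\|B\|=1$. Take
$$s=(1,-1,-1,1,-1,1,1,-1),\qquad u=(9,1,1,9,9,1,1,9),$$
and $W_{ij}=u_j\big(1+\tfrac{19}{20}s_is_j\big)/40$. This matrix is positive and stochastic. Since $9Bs=(-1,-3,-3,-1,1,3,3,1)$, we get
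$$P(\gamma)s=\tfrac{19}{20}\big(1+\tfrac{\gamma}{15}\big)s .$$
Thus $P(1)$ has the eigenvalue $76/75$, and $P(15/19)$ has the eigenvalue $1$. The identity $I-R(\gamma)=(I+\gamma B)^{-1}\big(I-(I-\gamma B)W\big)$ shows that $R(15/19)$ also has the eigenvalue $1$.

## 6. Conclusion

The convergence rate of HyDeFuse can be bounded in terms of how well its denoiser mixes pixels near a single HS measurement. As a result, the number of iterations needed to reduce the error by a given factor is bounded independently of the image size. Symmetrization is not required, but omitting it restricts the step size through a term of order $a/(H-1)^2$, and this order is optimal for $H\le3$. Unless $A^\top A$ is diagonally dominant, no positive step size is safe for all row-normalized kernel denoisers.

## 7. Appendix

When a single band is under discussion, we drop the index $b$.

### 7.1 Proof of Proposition 1

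(i) View $\Lambda_t$ as an $m\times m$ grid graph, and let $N(i)$ be the set of neighbors of $i$ in it. The Laplacian of a star with at most four leaves has norm at most $5$. Applying this to $x-(Qx)_ie$ and using (2),
$$\sum_{j\in N(i)}(x_i-x_j)^2\le5\sum_{j\in N(i)\cup\{i\}}\big(x_j-(Qx)_i\big)^2\le\frac5q\operatorname{Var}_i(x).$$
The smallest nonzero Laplacian eigenvalue of the grid is $4\sin^2(\pi/(2m))\ge4/m^2$. Summing over $i\in\Lambda_t$ counts each edge twice, so
$$\sum_{i\in\Lambda_t}\operatorname{Var}_i(x)\ge\frac{2q}5\cdot\frac4{m^2}V_t(x)\ge\frac q{m^2}V_t(x).$$
Under the second hypothesis, each $i\in\Lambda_t$ satisfies $\operatorname{Var}_i(x)\ge q'\sum_{j\in\Lambda_t}(x_j-(Qx)_i)^2\ge q'V_t(x)$. Summing gives $\alpha\ge m^2q'$.

(ii) We have $k_0\le D_{ii}\le k_1|h|$. For equal or adjacent pixels, both $K_{ij}/D_{ii}$ and $K_{ij}/\sqrt{D_{ii}D_{jj}}$ are therefore at least $h_1\chi$. Moreover, $\hat e_i\le\sqrt{D_{ii}/k_0}\le\chi^{-1/2}$, so $\nu\le\chi^{-1/2}$. The first claim follows because $\chi\le1$ and the diagonal correction is nonnegative. For a product, use $(W'W)_{ij}\ge W'_{ii}W_{ij}$. $\blacksquare$

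### 7.2 Proof of Lemma 1

Each row of $Q$ is a probability vector, so $(Qx)_i^2+\operatorname{Var}_i(x)=\sum_jQ_{ij}x_j^2$. Multiply by $(1-\eta)w_i$ and sum over $i$. By (W1), the right side becomes
$$(1-\eta)\sum_j(Q^\top w)_jx_j^2\le\sum_jw_jx_j^2 .$$
Summing over the bands gives the claim. $\blacksquare$

### 7.3 Proof of Proposition 2

Write $F=F_1+F_2$, where $F_2(X)=\langle X,XP_2\rangle_w$. Let $\tilde X_{ib}=(w^{(b)}_i)^{1/2}X_{ib}$. By (W2), this rescaling commutes with right multiplication by $P_2$. Hence
$$F_2(X)=\operatorname{tr}(\tilde XP_2\tilde X^\top)\ge0,\qquad \|XP_2\|_w^2=\operatorname{tr}(\tilde XP_2^2\tilde X^\top)\le\|P_2\|F_2(X).$$
In particular, $F\ge0$.

For one band, put $y=Ax$, $\bar w=Aw$ and $w^-_t=\min_{j\in\Lambda_t}w_j$. Then $w^-_t\le\bar w_t$, and $w_j\le Hw^-_t$ on $\Lambda_t$. Consequently,
$$\sqrt{w_j}\,|(A^\top y)_j|\le\sqrt H\sum_tA_{tj}\sqrt{\bar w_t}\,|y_t| .$$
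Squaring and summing over pixels and bands gives $\|P_1X\|_w^2\le H\|A\|^2F_1(X)$. By the triangle and Cauchy–Schwarz inequalities,
$$\|\mathcal K(X)\|_w^2\le\big(H\|A\|^2+\|P_2\|\big)F(X)\le H\beta F(X).$$

For the second inequality, we first sum (3) over the blocks:
$$\kappa\sum_{b,t}w^{(b),-}_tV_t(x_b)\le\frac\kappa\alpha\sum_{b,t}\sum_{i\in\Lambda_t}w^{(b)}_i\operatorname{Var}^{(b)}_i(x_b)\le\frac{J(X)}{a_\eta}.\tag{8}$$
Regard row $t$ of $A$ as a probability distribution, and let $C_t$ be the covariance of $w$ and $x$ under it. Then
$$\sum_jw_jx_j(P_1x)_j=\sum_ty_t\sum_jA_{tj}w_jx_j=\sum_t\bar w_ty_t^2+\sum_ty_tC_t .$$
On $\Lambda_t$, the values of $w$ lie in an interval of length $(H-1)w^-_t$. The variance of $w$ is therefore at most $(H-1)^2(w^-_t)^2/4\le(H-1)^2w^-_t\bar w_t/4$. The variance of $x$ is at most $\sum_jA_{tj}(x_j-\bar x_t)^2\le\kappa V_t(x)$. Hence
$$|y_tC_t|\le\frac{H-1}2\,\sqrt{\bar w_ty_t^2}\,\sqrt{\kappa w^-_tV_t(x)} .$$
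Summing over $t$ and the bands, and using Cauchy–Schwarz and (8), we obtain
$$\langle X,P_1X\rangle_w\ge F_1(X)-\delta\sqrt{F_1(X)J(X)} .$$
Adding $F_2(X)$ and using $F_1\le F$ completes the proof. $\blacksquare$

### 7.4 Proof of Proposition 3

We keep the notation of Section 7.3. Since row $t$ of $A$ sums to $1$,
$$y_t-\bar x_t=\sum_{j\in\Lambda_t}(A_{tj}-m^{-2})(x_j-\bar x_t).$$
Also $\sum_{j\in\Lambda_t}(A_{tj}-m^{-2})^2=\sum_jA_{tj}^2-m^{-2}\le\kappa-m^{-2}$. Thus $(y_t-\bar x_t)^2\le(\kappa-m^{-2})V_t(x)$, and
$$\begin{aligned}
\sum_{j\in\Lambda_t}x_j^2&=m^2\bar x_t^2+V_t(x)\\
&\le2m^2y_t^2+2m^2(y_t-\bar x_t)^2+V_t(x)\\
&\le2m^2\big(y_t^2+\kappa V_t(x)\big).
\end{aligned}$$
Every pixel lies in at least $M_0$ blocks, so
$$M_0\sum_jw_jx_j^2\le H\sum_tw^-_t\sum_{j\in\Lambda_t}x_j^2\le2Hm^2\sum_t\big(\bar w_ty_t^2+\kappa w^-_tV_t(x)\big).$$
Sum over the bands, and apply (8) and $F_1\le F$. $\blacksquare$

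### 7.5 Proof of Lemma 2

For an integer $l\ge1$, the function $h_{lp}$ is $(lp)^{-2}$ times the autocorrelation of the indicator of an $lp\times lp$ square. It therefore defines a positive semidefinite matrix. The square contains $l^2$ points of each residue class modulo $p$, so the values of $h_{lp}$ on each class sum to $l^2$.

Take $l=1$. The matrix with entries $u_iu_j+\zeta(u_is_i)(u_js_j)$ is positive semidefinite, and hence so is $K$, by the Schur product theorem. For $p$-periodic $x$,
$$(Kx)_i=u_iU\big(\langle x\rangle+\zeta s_i\langle sx\rangle\big).$$
A $p$-periodic image that changes sign under the shift $\tau$ has $\langle\cdot\rangle=0$. In particular $\langle s\rangle=0$, so $(Ke)_i=u_iU$. This gives both formulas for $W$.

The matrix $P_1$ commutes with shifts in $d\,\mathbb Z^2$. Hence $P_1s$ and $s\,(P_1e)$ are $p$-periodic and change sign under $\tau$. It follows that
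$$Ws=\zeta s,\qquad WP_1s=-\zeta\vartheta s,\qquad WP_1e=\langle P_1e\rangle e.$$
Together with $We=e$, these give the two eigenvalue relations. $\blacksquare$

### 7.6 Proof of Proposition 4

Choose $\theta\in[0,1/4]$ with $H=(1+2\theta)/(1-2\theta)$, so that $H-1\le8\theta$. Let $n$ be a multiple of $8$, and tile the image by $2\times2$ blocks. In each block, the blur has weight $(1+\theta)/4$ at the two pixels with $i_1$ even, and $(1-\theta)/4$ at the other two. Then
$$M_1=1,\qquad \kappa\in[1/4,\,5/16],\qquad \beta=(1+\theta^2)/4 .$$
Apply Lemma 2 with $p=4$ and $\tau=(2,0)$. Let $s$ and $u$ depend only on $i_1\bmod4$, with values
$$s=(1,-1,-1,1),\qquad u=(1-2\theta,\ 1+2\theta,\ 1-2\theta,\ 1+2\theta).$$

(i) Here $U=16$, and the stationary vector $Ke=16u$ has imbalance exactly $H$. For $i,j$ in a common block,
$$W_{ij}\ge\frac9{16}\cdot\frac12\cdot\frac{1-\zeta}{16}.$$
Proposition 1(i) gives $\alpha\ge9(1-\zeta)/128$, so $a\ge(1-\zeta)/5$. For the upper bound, take $x=s$ in (3). Since $V_t(s)=4$ and $\operatorname{Var}_i(s)=1-\zeta^2$, we get $\alpha\le2(1-\zeta)$ and $a\le8(1-\zeta)$.

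(ii) The image $s\,(P_1s)$ equals $\theta(1+\theta)/4$ where $i_1$ is even, and $-\theta(1-\theta)/4$ where $i_1$ is odd. The image $P_1e$ equals $(1+\theta)/4$ and $(1-\theta)/4$ on these two sets. Hence
$$\vartheta=\frac{\theta^2}4,\qquad \langle P_1e\rangle=\frac{1-2\theta^2}4>\frac{2\beta}3 .$$
If $\gamma>3/\beta$, the eigenvalue belonging to $e$ is less than $-1$. If $\theta>0$, the eigenvalue belonging to $s$ exceeds $1$ as soon as $\gamma>4(1-\zeta)/(\zeta\theta^2)$. By (i),
$$\frac{4(1-\zeta)}{\zeta\theta^2}\le\frac{40a}{\theta^2}\le\frac{2560\,a}{(H-1)^2}.$$

(iii) If $\theta=0$, then $u=e$ and $W$ is symmetric. The operator $\mathcal P$ has the eigenvalues $\zeta$ and $1-\gamma/4$. Therefore
$$1-\|\mathcal P\|^2\le\min\{2(1-\zeta),\ \gamma/2\}\le10\min\{a,\gamma\}.\qquad\blacksquare$$

## References

[1] M. Simões, J. Bioucas-Dias, L. B. Almeida, and J. Chanussot, "A convex formulation for hyperspectral image superresolution via subspace-based regularization," *IEEE Trans. Geosci. Remote Sens.*, vol. 53, 2015.

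[2] S. Sreehari et al., "Plug-and-play priors for bright field electron tomography and sparse interpolation," *IEEE Trans. Comput. Imaging*, vol. 2, 2016.

[3] C. D. Athalye, K. N. Chaudhury, and B. Kumar, "On the contractivity of plug-and-play operators," *IEEE Signal Process. Lett.*, vol. 30, pp. 1447–1451, 2023.

[4] S. Kumar, Unni V. S., and K. N. Chaudhury, "HyDeFuse: Provably convergent denoiser-driven hyperspectral fusion," arXiv:2509.02477.

[5] A. Sinha, A. Banerjee, T. Mukherjee, and K. N. Chaudhury, "Trainable nonexpansive denoisers for contractive image reconstruction," *Proc. ICML*, 2026, arXiv:2607.23347.

[6] T. Mukherjee, A. Sinha, and K. N. Chaudhury, "Trainable symmetric stochastic denoisers for convergent image reconstruction," arXiv:2612.45010.

[7] A. Sinha, B. Kumar, C. D. Athalye, and K. N. Chaudhury, "Linear convergence of plug-and-play algorithms with kernel denoisers," arXiv:2505.15318.

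[8] P. Nair, R. G. Gavaskar, and K. N. Chaudhury, "Fixed-point and objective convergence of plug-and-play algorithms," arXiv:2104.10348.

[9] R. G. Gavaskar and K. N. Chaudhury, "Plug-and-play ISTA converges with kernel denoisers," arXiv:2004.03145.

[10] D. Banerjee and K. N. Chaudhury, "On the Schur stability of some image reconstruction operators," arXiv:2509.06715.

[11] J. A. Fill, "Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process," *Ann. Appl. Probab.*, vol. 1, pp. 62–87, 1991.

[12] J. G. Kemeny, J. L. Snell, and A. W. Knapp, *Denumerable Markov Chains*, 2nd ed., Springer, 1976.

[13] A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.
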